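# How Much Does Entanglement Help Distributed Uniformity Testing?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed uniformity testing, $k$ players sample an unknown distribution on $n$ elements. Each sends a constant number of bits to a referee, who must tell the uniform distribution from those that are $\varepsilon$-far from it. With one sample per player, classical protocols need $\Theta(n/\varepsilon^2)$ players, even with shared randomness.

We determine the complexity when the parties share an entangled state, while the samples and messages stay classical. For every constant message length of at least three bits, the number of players is
$$\tilde\Theta\big((n/\varepsilon^2)^{6/7}+\sqrt n/\varepsilon^2\big).$$
Both bounds extend to players with many samples. We also show that $\tilde O(n^{5/3}/\varepsilon^{4/3}+n/\varepsilon^2)$ entangled players can learn the distribution, compared with $\Theta(n^2/\varepsilon^2)$ classical players.

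The upper bounds come from a three-bit protocol that delivers a noisy histogram to the referee, with noise almost independent of the number of players. The lower bound comes from a general inequality. The total Fisher information in $k$ short messages, which is $O(k)$ classically, is $\tilde O(k^{4/3})$ for every shared state, and the exponent $4/3$ is optimal.

**KEYWORDS:** distributed computing, uniformity testing, entanglement, Fisher information

## 1 INTRODUCTION

A centralized tester needs $\Theta(\sqrt n/\varepsilon^2)$ samples to decide whether a distribution $\mu$ on $[n]$ is the uniform distribution $U_n$ or satisfies $\|\mu-U_n\|_1\ge\varepsilon$ [19]. Suppose instead that $k$ players hold $q$ samples each, and each may send only $\ell=O(1)$ bits to a referee. Meir, Minzer and Oshman [18] proved that then
$$q=\Omega\Big(\frac1{\varepsilon^2}\min\Big\{\sqrt{\frac nk},\ \frac nk\Big\}\Big).\tag{1}$$
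The first term is attained by counting collisions locally [14]. The second recovers the tight bound $k=\Theta(n/\varepsilon^2)$ for $q=1$ [2].

*Local and nonlocal testers.* The subject of [18] is the price of making a tester more local, by restricting the referee's decision rule. Even the bound (1), which allows every rule, assumes a kind of locality: once $\mu$ and the public coins are fixed, the messages are independent. This is locality in Bell's sense, and it is what lets the proof add up the information in the $k$ messages. Players who share entanglement can violate it without talking to one another.

This raises two questions.

1. Is the cost in (1) forced by the short messages, or by their independence?
2. What is the complexity of uniformity testing when the parties may share any quantum state?

*Our techniques.* For the upper bound, we let a player with input $x\in[B]$ multiply the referee's state by a small phase $e^{i\theta(x)}$. The player sends three bits and retains no trace of the function $\theta$, so $\theta$ may be in superposition. The phases of all the players then add up, and a Fourier transform reveals a histogram.

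For the lower bound, we split each player's effect on the joint state into two parts. One part adds up orthogonally across players, as it would classically. The other may add up coherently, but we dominate it by an operator on the system that the player discards. We use the discarded systems of some players to filter out the coherent parts of the others.

*Contributions.* Throughout, $n$ is even and larger than an absolute constant, and $\varepsilon\le1/8$. Tildes hide factors polylogarithmic in $n/\varepsilon$.

**Theorem 1.1.** *Fix $\ell\ge3$. With shared entanglement, $\ell$-bit messages and one sample per player, the number of players needed for $\varepsilon$-uniformity testing is*
$$\tilde\Theta\big((n/\varepsilon^2)^{6/7}+\sqrt n/\varepsilon^2\big).$$

The gain is polynomial already for constant $\varepsilon$. For $\varepsilon\le n^{-5/4}$, three bits per player are as good as the samples themselves, up to logarithmic factors.

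**Theorem 1.2.** *Suppose each player has $q$ samples, and let $N=n/(q\varepsilon^2)$.*

1. *There is a constant $c>0$ such that if $q\le c\varepsilon n$, then $\tilde O(N^{6/7})$ entangled players can test uniformity with three-bit messages.*
2. *Every entangled tester with $\ell$-bit messages has $k\ge 2^{-O(\ell)}\,\tilde\Omega\big(\min\{N^{6/7},\,n/(q^2\varepsilon^4)\}\big)$.*

Thus entanglement replaces the term $n/k$ in (1) by $n/k^{7/6}$, and leaves the term $\sqrt{n/k}$ unchanged. It starts to help at $k\approx n^{3/4}$.

Our protocol also applies to learning, for which classical protocols need $\Theta(n^2/\varepsilon^2)$ players [2].

**Theorem 1.3.** *With one sample each and three-bit messages, $\tilde O(n^{5/3}/\varepsilon^{4/3}+n/\varepsilon^2)$ entangled players can learn $\mu$ to within $\ell_1$ distance $\varepsilon$.*

We do not prove a matching lower bound for learning. Our protocols use a quantum referee and a large noiseless shared state, and we do not address the cost of preparing it.

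### 1.1 Related Work

Distributed uniformity testing was introduced in [2, 14]. For single samples, sequential interaction does not improve on the classical bounds quoted above [1]. Barnes, Han and Özgür [3] prove classical lower bounds through the trace of the Fisher information, and Lemma 3.3 is an entangled counterpart of their bound. Our passage from information to testing follows the sample-by-sample argument of [12, 1]. Our protocols use random hashing as in [2] and random signs as in [9].

Distributed testing of *quantum states* is studied in [13, 10], where shared Bell pairs help with tasks such as purity testing. Entanglement between each user and a server helps in private hypothesis testing [16]. Multipartite entanglement gives an exponential saving for a communication problem in [8]. These works do not give bounds for testing a classical distribution with arbitrary shared entanglement.

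Adding numbers as phases on a GHZ state goes back to [7]. A direct use of that idea for histograms needs long messages. Our gadget combines remote state preparation [5] with the Gram-matrix view of state conversion [17] and the catalysts of [4]. Our lower bound starts from the optimization over Kraus representations used in quantum metrology [15, 11, 23]. There the representation is chosen separately for each use of a channel. Here it depends, in effect, on the systems discarded by other players.

## 2 PRELIMINARIES

*The model.* The referee and the players share a pure state $\psi$ on finite-dimensional systems $\mathsf R,\mathsf A_1,\dots,\mathsf A_k$. The state does not depend on $\mu$. A player whose samples are $x$ applies a measurement $\{M_{b,x}\}_{b\in[L]}$ to its system, where $L=2^\ell$, and sends the outcome $b$. Different players may use different measurements. The referee measures $\mathsf R$ together with the messages, and must be correct with probability at least $2/3$. Public coins are a special case.

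*Quantum information.* Let $\rho_t$ be a smooth path of states with constant support, and let $H$ be a Hermitian solution of $\dot\rho=\frac12(H\rho+\rho H)$. The *Fisher information* of the path is
$$\mathcal F=\operatorname{Tr}(\rho H^2)=\operatorname{Tr}(H\dot\rho).$$
It is additive over tensor products, and is the usual Fisher information on classical states. Write $\operatorname{Fid}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

**Fact 2.1 ([6]).** $\arccos\operatorname{Fid}(\rho_a,\rho_b)\le\frac12\int_a^b\sqrt{\mathcal F}\,dt$.

We also use Uhlmann's theorem, joint concavity of fidelity, monotonicity of relative entropy and Pinsker's inequality [22]. Norms of operators are operator norms unless marked otherwise, and inverses are taken on the support. The next fact is the operator-norm case of the multivariate Golden–Thompson inequality.

**Fact 2.2 ([21, Corollary 3.3]).** *Let $t$ have density $\frac\pi2(\cosh\pi t+1)^{-1}$ on $\mathbb R$. For Hermitian $H_1,\dots,H_k$,*
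$$\ln\Big\|\exp\sum_jH_j\Big\|\le\mathbb E_t\ln\Big\|\prod_j\exp\big((1+it)H_j\big)\Big\|.$$

This density is logistic, with $\mathbb E\,t^2=1/3$.

## 3 THE MAIN LEMMAS

**Definition 3.1.** A *$(B,\theta_0,\beta)$-gadget* consists of:

- for each input $x\in[B]$, Kraus operators $\{K_{x,b}\}_b$ of a measurement by the player;
- a set of messages $b$, called *hits*;
- vectors $\chi_{x,b}$ with $\sum_{b\text{ a hit}}\|\chi_{x,b}\|^2=\beta$ for every $x$.

We require that for every $\theta:[B]\to[-\theta_0,\theta_0]$ there are a player–referee state $\phi_\theta$ and unitaries $U_{\theta,b}$ of the referee such that
$$(K_{x,b}\otimes U_{\theta,b})\,\phi_\theta=\begin{cases}e^{i\theta(x)}\chi_{x,b}&\text{if $b$ is a hit},\\ \chi_{x,b}&\text{otherwise.}\end{cases}$$

The point is that neither $K_{x,b}$ nor $\chi_{x,b}$ depends on $\theta$.

**Lemma 3.2.** *For $B=2^m$ there is a gadget with six messages, $\theta_0=1/(72m^2B)$ and $\beta\ge(m+1)^{-2}$.*

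The lower bound rests on the following lemma, which is not specific to uniformity testing.

**Lemma 3.3.** *Let the players' inputs be i.i.d. from a distribution $p$ on a finite set, and let $s_1,\dots,s_d$ be real, mean-zero and orthonormal in $L^2(p)$. Let $\mathcal F_g$ be the Fisher information of the referee's state (including the messages) at $t=0$, when $p$ is replaced by $p\cdot(1+ts_g)$. Then*
$$\Phi:=\sum_{g=1}^d\mathcal F_g=O\big(L^4k^{4/3}\log^2(2d)\big).$$

*Informal discussion.* Ignore logarithms. Phases of size $1/B$ let the referee read a $B$-cell histogram with noise about $B$ per cell. This is below the sampling noise $\sqrt{k/B}$ when $B\le k^{1/3}$. So $k$ entangled players can act as though each had sent a symbol from an alphabet of size $k^{1/3}$, and Lemma 3.3 says that they convey no more information than that. Testing with alphabet size $B$ takes $k\approx N/\sqrt B$ players, which gives $k\approx N^{6/7}$.

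## 4 VIEWING A PLAYER AS A PHASE GATE

We first reduce the construction of a gadget to a matrix equation. Given $\theta$, let
$$D=\operatorname{diag}(e^{i\theta(x)}),\qquad\mathcal D(X)=D^\dagger XD-X.$$
The construction uses a *branch* $a\in\mathbb Z_r$ and a *clock* $h\in\mathbb Z_m$.

**Proposition 4.1.** *Let $G\succ0$ be a real $B\times B$ matrix such that $G$ and $G^{1/2}$ have constant diagonals. Fix shifts $s_a\in\mathbb Z_m$, diagonal unitaries $Z_{a,h}$ and matrices $G'_h$. Suppose that whenever $\|\theta\|_\infty\le\theta_0$ there are $X_{a,h}\succeq0$ such that, for all $h$,*
$$\sum_aX_{a,h}=G,\qquad\sum_aZ_{a,h-s_a}^\dagger X_{a,h-s_a}Z_{a,h-s_a}=D^\dagger G'_hD.\tag{2}$$
*Then there is a $(B,\theta_0,\beta)$-gadget with $2r$ messages and $\beta=\operatorname{Tr}G/(\operatorname{Tr}G^{1/2})^2$.*

*Proof.* Let $\gamma$ be the diagonal entry of $G^{1/2}$, and define the unit vectors
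$$u_x=\gamma^{-1/2}G^{1/4}e_x,\qquad\Omega=(B\gamma)^{-1/2}\sum_ye_y\otimes G^{1/4}e_y.$$
Then $(u_xu_x^\dagger\otimes I)\Omega=u_x\otimes G^{1/2}e_x/(\gamma\sqrt B)$, which has squared norm $\beta$. The shared state is
$$\phi_\theta=m^{-1/2}\sum_{a,h}|a,h\rangle|a,h\rangle\otimes\big(I\otimes X_{a,h}^{1/2}G^{-1/2}\big)\Omega.$$
The player holds one copy of $|a,h\rangle$ and the first factor of $\Omega$. By (2), each map $\sum_a|a\rangle\otimes X_{a,h}^{1/2}G^{-1/2}$ is an isometry, so $\phi_\theta$ is a unit vector.

The player measures the projector $u_xu_x^\dagger$, and a positive outcome is a hit. On a hit it applies $|a,h\rangle\mapsto(Z_{a,h})_{xx}|a,h+s_a\rangle$. In both cases it then measures $a$ in the Fourier basis, and it sends both outcomes. The referee cancels the Fourier phase using its own copy of $a$.

If there is no hit, the state depends on $\theta$ only through the isometries above. The referee undoes them, controlled on its clock.

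On a hit, the referee adds $s_a$ to its clock. The state is now a fixed multiple of $u_x\otimes\sum_h|h\rangle|h\rangle\otimes w_{h,x}$, where the referee holds
$$w_{h,x}=\sum_a|a\rangle\otimes X_{a,h-s_a}^{1/2}Z_{a,h-s_a}e_x.$$
By (2), the families $(w_{h,x})_x$ and $\big(e^{i\theta(x)}|0\rangle\otimes(G'_h)^{1/2}e_x\big)_x$ have the same Gram matrix. Hence a unitary independent of $x$ maps the first to the second. The referee applies it, controlled on $h$. ∎

### 4.1 A Simplified Lemma

Two bits already give a gadget, with smaller phases.

**Lemma 4.2.** *There is a gadget with four messages, $\theta_0=\Omega(1/(B^2\log B))$ and $\beta\ge1/4$.*

*Proof.* Use two branches and no clock. Let $E$ be the all-ones matrix and $\omega=e^{2\pi i/B}$. Take $G=G'=E+I/B$, $Z_0=I$ and $Z_1=\operatorname{diag}(\omega^x)$. Define a Hermitian matrix $W$ with zero diagonal by
$$W_{xy}=\frac{\mathcal D(E)_{xy}}{\omega^{y-x}-1}.$$
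Its absolute row sums are $O(\theta_0B\log B)$, so $\|W\|\le1/(2B)$ for a suitable $\theta_0$. Then $X_1=I/(2B)+W$ and $X_0=G-X_1$ are positive semidefinite, and
$$X_0+Z_1^\dagger X_1Z_1=G+\mathcal D(E)=D^\dagger GD.$$
Finally, $\operatorname{Tr}G\ge B$ and $\operatorname{Tr}G^{1/2}\le2\sqrt B$. ∎

### 4.2 Proof of Lemma 3.2

Lemma 4.2 loses a factor of $B$ because neighboring powers of $\omega$ are close. We avoid this by reading $x\in\{0,1\}^m$ one bit at a time.

For $0\le r\le m$, let $(E_r)_{xy}$ be $1$ if $x$ and $y$ agree on their first $r$ bits, and $0$ otherwise. Put
$$G=\sum_{r=0}^m2^{-r}E_r,\qquad C_r=2^{-r}E_r+I/B,\qquad P_r=E_{r-1}-E_r\quad(r\ge1).$$
The matrix $G$ is invariant under translations of the cube, so $G$ and $G^{1/2}$ have constant diagonals. The $E_r$ commute, and $E_r$ has $2^r$ nonzero eigenvalues, each equal to $B2^{-r}$. Hence $\operatorname{Tr}G^{1/2}\le(m+1)\sqrt B$, which gives the bound on $\beta$.

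Let $\delta=1/(36m^2)$, so that $\theta_0=\delta/(2B)$.

**Claim 4.3.** $\pm\mathcal D(E_r)\preceq\delta C_r$.

*Proof.* Write $D=I+\Theta$, where $\|\Theta\|\le\theta_0$. For $a=\delta2^{-r}\le1$,
$$\pm\mathcal D(E_r)\preceq aE_r+(1+1/a)\,\Theta^\dagger E_r\Theta\preceq\delta2^{-r}E_r+\frac{2\theta_0^2B}{\delta}I\preceq\delta C_r.\qquad∎$$

Let the clock range cyclically over $1,\dots,m$. There are three branches:

- *Query* has no shift, unitary $Z_h=\operatorname{diag}((-1)^{x_h})$, and a matrix $X_{a,h}$ that we call $Q_h$.
- *Move* has shift $1$, unitary $I$, and a matrix $S_h$.
- *Idle* has no shift, unitary $I$, and the matrix $G-Q_h-S_h$.

The second condition in (2) becomes
$$G+(Z_hQ_hZ_h-Q_h)-S_h+S_{h-1}=G'_h+\mathcal D(G'_h).\tag{3}$$

Set $G'_h=G-\frac43\,2^{-h}P_h$. Its off-diagonal part has the form $\sum_r\gamma_{h,r}P_r$ with $\gamma_{h,r}\in[0,2]$. Let $\gamma_r=\sum_h\gamma_{h,r}\le2m$, and define
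$$Q_h=\tfrac13C_{h-1}-\tfrac12\gamma_h\mathcal D(E_{h-1}),\qquad S_h=\tfrac13G+\sum_{h'\le h}\big(\gamma_{h'}\mathcal D(P_{h'})-\mathcal D(G'_{h'})\big).$$
Since $\mathcal D$ kills diagonal matrices, $S_m=G/3=S_0$, as the cyclic clock requires. We have $Z_hE_{h-1}Z_h-E_{h-1}=-2P_h$, and $Z_h$ commutes with $D$. Therefore
$$G+Z_hQ_hZ_h-Q_h=G'_h+\gamma_h\mathcal D(P_h),$$
and (3) follows.

It remains to check positivity. We have $C_r\preceq G$ for $r<m$, and $C_m\preceq2G$. Claim 4.3 gives $0\preceq Q_h\preceq G/2$ and $\pm\mathcal D(P_r)\preceq3\delta G$. The matrix $S_h-G/3$ is a combination of the $m$ matrices $\mathcal D(P_r)$ with coefficients in $[-2m,2m]$, so
$$\pm(S_h-G/3)\preceq6m^2\delta G=G/6.$$
Thus $0\preceq S_h\preceq G/2$, and all three matrices are positive semidefinite. Proposition 4.1 completes the proof. ∎

## 5 THE INFORMATION IN ENTANGLED MESSAGES

This section proves Lemma 3.3. Indices $g,g'$ range over $[d]$.

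*Notation.* For a family of operators, put $\|X\|_{\rm col}=\|\sum_gX_g^\dagger X_g\|^{1/2}$. For a block matrix $X=[X_{gg'}]$, define
$$(X^\top)_{gg'}=X_{g'g},\qquad\operatorname{tr}X=\sum_gX_{gg}.$$
These are the partial transpose and the partial trace. Call $X$ *$\kappa$-small* if $0\preceq X\preceq I$ and $\operatorname{tr}X\preceq\kappa I$.

### 5.1 Lifting the Derivative

Fix a player, and set $M_b=\mathbb E_xM_{b,x}$ and $\Delta_{b,g}=\mathbb E_x\,s_g(x)M_{b,x}$. Then $\sum_b\Delta_{b,g}=0$. Bessel's inequality for the functions $x\mapsto M_{b,x}v$ gives
$$\sum_g\Delta_{b,g}^2\preceq M_b-M_b^2.\tag{4}$$

The player's average behavior is described by the isometry $V=\sum_b|b\rangle\otimes|b\rangle\otimes M_b^{1/2}$. Its first factor $\mathsf Q$ is the message, and the other two form the discarded system $\mathsf E$. The referee's state $\rho$ is the marginal of $\Psi=(V_1\otimes\dots\otimes V_k)\psi$ on $\mathsf R\mathsf Q_1\cdots\mathsf Q_k$.

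A *lift* is a family $\dot V_g=\sum_b|b\rangle\otimes|b\rangle\otimes K_{b,g}$ with
$$M_b^{1/2}K_{b,g}+K_{b,g}^\dagger M_b^{1/2}=\Delta_{b,g}.$$
A lift for player $j$ defines vectors $\xi_{j,g}=\dot V_{j,g}V_j^\dagger\Psi$, and we write $\xi_j=(\xi_{j,g})_g$. If $O$ is Hermitian and acts trivially on $\mathsf E_j$, then
$$2\operatorname{Re}\langle O\Psi,\xi_{j,g}\rangle=\Big\langle V_j^\dagger\Psi,\ \Big(\sum_b\langle b|O|b\rangle\otimes\Delta_{b,g}\Big)V_j^\dagger\Psi\Big\rangle.\tag{5}$$
In particular, *the left side does not depend on the lift.*

Let $H_g$ be the Hermitian operator defining $\mathcal F_g$, and let $\Lambda=(H_g\Psi)_g$. By (5) and the product rule,
$$\Phi=\|\Lambda\|^2=2\sum_j\operatorname{Re}\langle\Lambda,\xi_j\rangle.\tag{6}$$

We will also use the following *orthogonality rule*: vectors indexed by distinct players $j$ are orthogonal if each is killed by its own projector $V_jV_j^\dagger$ and fixed by those of the others.

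**Proposition 5.1.** *If $\Delta_g$ are Hermitian and $\sum_g\Delta_g^2\preceq M$, then there are $D_g$ with $M^{1/2}D_g+D_g^\dagger M^{1/2}=\Delta_g$ and $\|D\|_{\rm col}\le1/2$.*

*Proof.* Work on the support of $M$, and take $D_g=\int_0^\infty M^{1/2}e^{-tM}\Delta_ge^{-tM}dt$. The identity follows by differentiating $e^{-tM}\Delta_ge^{-tM}$. Since $\int_0^\infty Me^{-2tM}dt=I/2$, Cauchy–Schwarz gives
$$\sum_g\|D_gv\|^2\le\frac12\int_0^\infty\sum_g\|\Delta_ge^{-tM}v\|^2dt\le\frac14\|v\|^2.\qquad∎$$

Taking $K_{b,g}=D_{b,g}$ in (6) gives $\Phi\le Lk^2$. We may therefore assume $k\ge8$. Set $\kappa=k^{-1/3}\le1/2$.

**Proposition 5.2.** *Every player has two lifts $\dot V,\dot V'$ with the following properties.*

1. *$V^\dagger\dot V_g=0$, and $\|\sum_g\dot V_gv_g\|^2\le\frac14\sum_g\|v_g\|^2$ for all vectors $v_g$, which may include other systems.*
2. *$\|\dot V'\|_{\rm col}^2\le4L/\kappa$ and $VV^\dagger\dot V'_gV^\dagger=2L^2(W_g-W_g^\dagger)$. Here $W_g$ acts on $\mathsf{QE}$, and $[W_g^\dagger W_{g'}]\preceq\Gamma$ for a $\kappa$-small matrix $\Gamma$ whose entries act only on $\mathsf E$.*

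*Proof.* For the first lift take $K_{b,g}=\frac12M_b^{-1/2}\Delta_{b,g}$. Then $V^\dagger\dot V_g=\frac12\sum_b\Delta_{b,g}=0$. For $v(x)=\sum_gs_g(x)v_g$, Cauchy–Schwarz gives
$$\|M_b^{-1/2}\mathbb E_xM_{b,x}v(x)\|^2\le\mathbb E_x\langle v(x),M_{b,x}v(x)\rangle.$$
The right side sums over $b$ to $\sum_g\|v_g\|^2$.

For the second lift, fix $b$ and omit it from the notation. Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue above $\kappa$, and let $\bar\Pi=I-\Pi$. With $D_g$ from Proposition 5.1, put
$$K_g=\tfrac12M^{-1/2}\Pi\Delta_g\Pi+M^{-1/2}\Pi\Delta_g\bar\Pi+\bar\Pi D_g\bar\Pi,\qquad Y_g=\Pi\Delta_g\bar\Pi+\bar\Pi M^{1/2}D_g\bar\Pi.$$
Then $Y_g+Y_g^\dagger=\Delta_g-\Pi\Delta_g\Pi$ and $M^{1/2}K_g=\frac12(\Delta_g+Y_g-Y_g^\dagger)$, so this is a lift. By (4), $\|\Delta\|_{\rm col}\le1$ and $\|\Delta\bar\Pi\|_{\rm col}\le\sqrt\kappa$. Hence
$$\|K\|_{\rm col}\le2/\sqrt\kappa,\qquad\|Y\|_{\rm col}\le2\sqrt\kappa,\qquad\|Y^\dagger\|_{\rm col}\le4.$$

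Now let $W_g=V(\sum_bY_{b,g})V^\dagger/(4L^2)$, which gives the stated identity. Let $X=[W_g^\dagger W_{g'}]$ and $\Gamma=I_{\mathsf Q}\otimes L\operatorname{Tr}_{\mathsf Q}X$. Averaging $X$ over conjugation by the $L^2$ Weyl operators on $\mathsf Q$ shows that $X\preceq\Gamma$. Also $\|\Gamma\|\le L^2\|W^\dagger\|_{\rm col}^2\le1$ and $\|\operatorname{tr}\Gamma\|\le L^2\|W\|_{\rm col}^2\le\kappa$. ∎

### 5.2 Sums of Partial Transposes

The partial transpose of a positive matrix need not be positive. We show that its negative part cannot add up linearly over many players.

**Lemma 5.3.** *Let $\Gamma_1,\dots,\Gamma_k$ be $\kappa$-small $d\times d$ block matrices whose entries act on distinct tensor factors. For $0<\eta\le1/2$,*
$$\sum_j\Gamma_j^\top\succeq-\Big(\frac{\ln d}\eta+2\eta k\kappa\Big)I.$$

*Proof.* If $X\succeq0$, write $X_{gg'}=y_g^\dagger y_{g'}$. Then
$$|\langle v,X^\top v\rangle|=\Big|\sum_{g,g'}\langle y_{g'}v_g,y_gv_{g'}\rangle\Big|\le\sum_g\langle v_g,(\operatorname{tr}X)v_g\rangle.$$
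Splitting into positive and negative parts gives $\|X^\top\|\le\|\operatorname{tr}|X|\|$ for every Hermitian $X$.

Let $X_j=\Gamma_j^\top$. Then $\|X_j\|\le\kappa$ and $\operatorname{tr}X_j^2=\operatorname{tr}\Gamma_j^2\preceq\kappa I$. It follows that $\|(X_j^r)^\top\|\le\kappa$ for all $r\ge2$.

Let $z=\eta(1+it)$ with $t^2\le1/\eta$. Then $|z|\le1$ and $|1-z|\le1$, so $\|I-z\Gamma_j\|\le1$. Expanding the exponential gives
$$\|(e^{-zX_j})^\top\|\le1+\kappa|z|^2.$$
If the entries of $X$ commute with those of $Y$, then $(XY)^\top=Y^\top X^\top$. Also, $\|X^\top\|\le d\|X\|$ for every $X$. Hence
$$\Big\|\prod_je^{-zX_j}\Big\|\le d\,e^{k\kappa|z|^2}.$$

When $t^2>1/\eta$ we use the trivial bound $e^{\eta k\kappa}$ instead. In Fact 2.2 this case has probability at most $\eta/3$. We obtain
$$\ln\Big\|\exp\Big(-\eta\sum_jX_j\Big)\Big\|\le\ln d+\tfrac43\eta^2k\kappa+\tfrac13\eta^2k\kappa,$$
which proves the lemma. ∎

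From now on, $W_{j,g}$ and $\Gamma_j$ are given by Proposition 5.2. For a set $T$ of players, let $W_{T,g}$ and $\Gamma_T$ be their sums over $j\in T$. Define
$$\lambda=(2\ln(d+1)+4)\,k^{1/3},\qquad\mathcal E_T=\Gamma_T+\Gamma_T^\top+\lambda I.$$

**Proposition 5.4.** *We have $\mathcal E_T\succeq\Gamma_T$, and for every $v=(v_g)_g$,*
$$\Big|\sum_g\langle v_g,(W_{T,g}-W_{T,g}^\dagger)\Psi\rangle\Big|^2=O(k\log2d)\,\langle v,\mathcal E_Tv\rangle.$$

*Proof.* Border $\Gamma_j$ with an index $0$, writing $W_j$ for the row $(W_{j,g})_g$:
$$\widehat\Gamma_j=\begin{pmatrix}\kappa I&\sqrt\kappa\,W_j\\ \sqrt\kappa\,W_j^\dagger&\Gamma_j\end{pmatrix}.$$
This dominates the Gram matrix of $(\sqrt\kappa I,W_{j,1},\dots,W_{j,d})$, and $\widehat\Gamma_j/2$ is $\kappa$-small. Lemma 5.3 with $\eta=\kappa$ gives $\widehat\Gamma_T^\top+\lambda I\succeq0$. In particular $\Gamma_T^\top+\lambda I\succeq0$, so $\mathcal E_T$ dominates both $\Gamma_T$ and $\Gamma_T^\top+\lambda I$.

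Apply Cauchy–Schwarz to $(\Psi,0)$ and $(0,v)$ in the positive forms $\widehat\Gamma_T$ and $\widehat\Gamma_T^\top+\lambda I$:
$$\Big|\sum_g\langle v_g,W_{T,g}^\dagger\Psi\rangle\Big|^2\le k\langle v,\Gamma_Tv\rangle,\qquad\Big|\sum_g\langle v_g,W_{T,g}\Psi\rangle\Big|^2\le\Big(k+\frac\lambda\kappa\Big)\langle v,(\Gamma_T^\top+\lambda I)v\rangle.$$
Since $\lambda/\kappa=O(k\log2d)$, the claim follows. ∎

### 5.3 Proof of Lemma 3.3

We now build a filter that removes the directions in which $\mathcal E_T$ is large. The construction resembles the randomized Kaczmarz iteration [20].

**Proposition 5.5.** *There are a random set $T\subseteq[k]$ and a random block matrix $F$ with the following properties. Every player lies in $T$ with the same probability, which is at least $1/2$. The entries of $F$ are Hermitian and act only on the systems $\mathsf E_j$ with $j\notin T$. Moreover, for every fixed $v$:*

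1. $\mathbb E\|Fv\|^2=O(\|v\|^2)$.
2. $\mathbb E\langle Fv,\mathcal E_TFv\rangle=O(\lambda\|v\|^2)$.
3. $\mathbb E\sum_{g,g'}\|(F-I)_{gg'}\Psi\|^2=O(k^{1/3})$.

*Proof.* Let $\eta=1/\lambda\le\kappa/4$ and $R_j=\Gamma_j+\Gamma_j^\top$. Order the players at random as $j_1,\dots,j_k$, and put
$$F_s=(I-\eta R_{j_s})\cdots(I-\eta R_{j_1}),\qquad T_s=\{j_{s+1},\dots,j_k\}.$$
We take $(F,T)=(F_s,T_s)$ for a uniformly random $0\le s<\lfloor k/2\rfloor$. Each $R_j$ has Hermitian entries, and different factors act on different systems. So $F_s$ has Hermitian entries.

We have $R_j^2\preceq2\Gamma_j+2\kappa^2I$ and $\Gamma_{T_s}\preceq\mathcal E_{T_s}$. Since $k/2\le|T_s|\le k$,
$$\mathop{\mathbb E}_{j\in T_s}\big[I-2\eta R_j+2\eta^2R_j^2\big]\preceq\Big(1+\frac5k\Big)I-\frac\eta k\,\mathcal E_{T_s}.\tag{7}$$
Consequently,
$$\mathbb E\|F_{s+1}v\|^2\le\Big(1+\frac5k\Big)\mathbb E\|F_sv\|^2-\frac\eta k\,\mathbb E\langle F_sv,\mathcal E_{T_s}F_sv\rangle.$$
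Iterating gives item 1 for each $s\le k/2$, also when $v$ includes an auxiliary system. Summing over $s$ gives item 2.

For item 3, let $u_g=e_g\otimes\Psi$, $w_g=(F_s-I)u_g$ and $a_s=\mathbb E\sum_g\|w_g\|^2$. With $j=j_{s+1}$, the next value of $w_g$ is $w_g-\eta R_j(w_g+u_g)$. Its squared norm is at most
$$\langle w_g,(I-2\eta R_j+2\eta^2R_j^2)w_g\rangle-2\eta\operatorname{Re}\langle w_g,R_ju_g\rangle+2\eta^2\|R_ju_g\|^2.$$
The first term is controlled by (7). For the last, $\sum_g\|R_ju_g\|^2\le\|\operatorname{tr}R_j^2\|\le4\kappa$.

For the middle term, let $y_g$ be the block columns of $\Gamma_j^{1/2}$, and let $v^{(j)}=(y_g\Psi)_g$. Then $\|v^{(j)}\|^2\le\kappa$. The entries of $F_s$ are Hermitian and act trivially on $\mathsf E_j$, so
$$\sum_g\langle w_g,R_ju_g\rangle=\sum_{g,g'}\big\langle\Psi,(F_s-I)_{g'g}(y_{g'}^\dagger y_g+y_g^\dagger y_{g'})\Psi\big\rangle=2\operatorname{Re}\langle v^{(j)},(F_s-I)v^{(j)}\rangle.$$
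Given $j_1,\dots,j_s$, each player is next with probability at most $2/k$. Applying item 1 to each of the $k$ fixed vectors $v^{(j)}$ shows that this expression has expected absolute value $O(\kappa)$.

Thus $a_{s+1}\le(1+5/k)a_s+O(\eta\kappa)$ and $a_0=0$. Hence $a_s=O(k\eta\kappa)=O(k^{1/3})$. ∎

*Proof of Lemma 3.3.* Let $\xi_j$ and $\xi'_j$ come from the two lifts of Proposition 5.2. Each component of $F\Lambda$ has the form $O\Psi$, where $O=\sum_{g'}F_{gg'}\otimes H_{g'}$ is Hermitian and trivial on $\mathsf E_j$ for $j\in T$. By (5) we may change lifts against $F\Lambda$, and (6) gives
$$\frac\Phi4\le\mathbb E\operatorname{Re}\Big\langle(I-F)\Lambda,\sum_{j\in T}\xi_j\Big\rangle+\mathbb E\operatorname{Re}\Big\langle F\Lambda,\sum_{j\in T}\xi'_j\Big\rangle.\tag{8}$$

In the first term, move $I-F$ to the other side. Component $g'$ of $(I-F)^\dagger\xi_j$ is
$$\sum_g\dot V_{j,g}V_j^\dagger(I-F)_{gg'}\Psi.$$
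These vectors are orthogonal for distinct $j\in T$, by the orthogonality rule. Proposition 5.2(1) now gives
$$\Big\|(I-F)^\dagger\sum_{j\in T}\xi_j\Big\|^2\le\frac k4\sum_{g,g'}\|(I-F)_{gg'}\Psi\|^2.$$
By Proposition 5.5(3), the first term of (8) is $O(\sqrt\Phi\,k^{2/3})$.

In the second term, write
$$\xi'_{j,g}=\zeta_{j,g}+2L^2(W_{j,g}-W_{j,g}^\dagger)\Psi,\qquad\zeta_j=(I-V_jV_j^\dagger)\xi'_j.$$
The $\zeta_j$ are orthogonal, and $\|\zeta_j\|^2\le4L/\kappa$. By Proposition 5.5(1) they contribute $O(\sqrt{L\Phi}\,k^{2/3})$. By Propositions 5.4 and 5.5(2), the remaining part contributes
$$O\big(L^2\sqrt{k\log(2d)\cdot\lambda\Phi}\big)=O\big(L^2k^{2/3}\log(2d)\sqrt\Phi\big).$$
Altogether, $\sqrt\Phi=O(L^2k^{2/3}\log2d)$. ∎

## 6 APPLYING THE LEMMAS

### 6.1 Computing Noisy Sums

**Theorem 6.1.** *Fix a $(B,\theta_0,\beta)$-gadget with $\theta_0\le1$, and maps $v_j:[B]\to\mathbb Z^d$ with $\|v_j(x)\|_2\le R$, where $R\ge1$. There is a protocol, using the gadget's messages, whose output on every $x_1,\dots,x_k\in[B]$ is within total variation distance $10^{-3}$ of*
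$$\Big(J,\ \sum_{j\in J}v_j(x_j)+\xi\Big).$$
*Here $J$ contains each player independently with probability $\beta$. The noise $\xi$ is independent of $J$ and of the inputs. Its coordinates are i.i.d. with mean zero and variance at most $\sigma^2=O(R^2\log(kB)/\theta_0^2)$.*

*Proof.* Let $\tau=\theta_0/(CR\sqrt{\log(kB)})$ for a large constant $C$. Take a large odd modulus $P$, with residues represented symmetrically around zero. Let $f$ be the unit vector on $\mathbb Z_P$ proportional to $(A-|a|)_+$, where $A=\lfloor P\tau/2\pi\rfloor$.

We have $\|f(\cdot+1)-f\|^2=O(A^{-2})$ and $|e^{2\pi i\xi/P}-1|\ge4|\xi|/P$. By Parseval, the symmetric distribution $|\hat f(\xi)|^2$ has variance $O(\tau^{-2})$.

For $a\in\mathbb Z_P^d$, let $\theta_j^a(x)=\frac{2\pi}P\langle a,v_j(x)\rangle$. Call $a$ *bad* if one of these $kB$ values exceeds $\theta_0$ in absolute value, and in that case replace them all by zero. By Hoeffding's inequality, the bad points have mass at most $10^{-8}$ under $|f^{\otimes d}|^2$.

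The parties share the state
$$\sum_af^{\otimes d}(a)\,|a\rangle\otimes\bigotimes_j\phi_{\theta_j^a},$$
with $|a\rangle$ held by the referee. Each player runs the gadget and sends its outcome $b_j$. The referee applies $U_{\theta_j^a,b_j}$ for each $j$, controlled on $a$. The result is the tensor product of $\bigotimes_j\chi_{x_j,b_j}$ with a unit vector within distance $2\cdot10^{-4}$ of
$$\sum_af^{\otimes d}(a)\exp\Big(\frac{2\pi i}P\Big\langle a,\sum_{j\in J}v_j(x_j)\Big\rangle\Big)|a\rangle,$$
where $J$ is the set of hits. So $J$ has the stated distribution, and measuring in the Fourier basis gives the noisy sum modulo $P$. For large $P$, the probability of wrapping around is below $10^{-4}$. ∎

### 6.2 Testing and Learning

**Proposition 6.2.** *Fix a gadget with $B$ larger than an absolute constant, and let $\sigma\ge1$ be the noise bound of Theorem 6.1 for $R=1$. Let $p_0$ be a known distribution with $\|p_0\|_2^2=O(1/B)$. With one sample each from $p$,*
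$$k=O\Big(\beta^{-1}\big(N/\sqrt B+\sigma B^{1/4}\sqrt N\big)\Big)$$
*players can distinguish $p=p_0$ from $\|p-p_0\|_2^2\ge1/N$ with probability $0.9$.*

*Proof.* Hash the domain into $[B]$ with a public random function. Let $\bar p,\bar p_0$ be the hashed distributions, and let $\delta=\bar p-\bar p_0$. Then $\mathbb E\|\bar p_0\|_2^2=O(1/B)$. The variable $\|\delta\|_2^2$ has mean $(1-1/B)\|p-p_0\|_2^2$ and variance at most $2\|p-p_0\|_2^4/B$. So with probability $0.98$,
$$\|\bar p_0\|_2=O(B^{-1/2})\quad\text{and}\quad\|\delta\|_2^2\ge\tfrac12\|p-p_0\|_2^2.$$

Split the players into two halves, and run Theorem 6.1 on each with $v_j(x)=e_x$. With probability $0.99$ each half has at least $K=\beta k/4$ hits; condition on the sets of hits. Divide each noisy histogram by its number of hits and subtract $\bar p_0$. Up to the error in Theorem 6.1, this gives independent vectors $Y_1,Y_2$ with mean $\delta$ and covariance at most
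$$\Sigma=\operatorname{diag}(\bar p)/K+\sigma^2I/K^2.$$
Their inner product has mean $\|\delta\|_2^2$ and variance at most $\|\Sigma\|_F^2+2\|\delta\|_2^2\|\Sigma\|_F$, where
$$\|\Sigma\|_F\le\frac{O(B^{-1/2})+\|\delta\|_2}K+\frac{\sigma^2\sqrt B}{K^2}.$$
For a large enough constant in $k$, this is an arbitrarily small fraction of $\max\{1/N,\|\delta\|_2^2\}$. By Chebyshev's inequality, comparing $\langle Y_1,Y_2\rangle$ with $1/(4N)$ distinguishes the two cases. ∎

*Proof of the upper bound in Theorem 1.1.* Let $N=n/\varepsilon^2$. An $\varepsilon$-far distribution has $\|\mu-U_n\|_2^2\ge1/N$. Use Lemma 3.2 with a power of two $B=\Theta(\min\{N^{2/7},n\})$. Then $\sigma=\tilde O(B)$, and Proposition 6.2 gives
$$k=\tilde O\big(N/\sqrt B+B^{5/4}\sqrt N\big)=\tilde O\big(N^{6/7}+\sqrt n/\varepsilon^2\big).\qquad∎$$

*Proof of Theorem 1.2(1).* Choose a public random set $W\subseteq[n]$ of size $n'=\lfloor n/(2q)\rfloor$. Each player keeps its first sample in $W$. If it has none, it takes one of $n'$ dummy symbols uniformly at random. Let $p$ be the resulting distribution, and let $p_0$ be its value when $\mu=U_n$. All masses of $p_0$ are at most $1/n'$.

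Put $w=\mu(W)$ and $w_0=n'/n\in[\frac1{4q},\frac1{2q}]$. For $x\in W$ we have $p(x)=\mu(x)\varphi(w)$, where $\varphi(w)=\sum_{r=0}^{q-1}(1-w)^r$. Let $\Delta=\|p-p_0\|_1$, and suppose that $\Delta\le1/4$.

The dummy symbols give $|(1-w)^q-(1-w_0)^q|\le\Delta$. As $(1-w_0)^q\ge1/2$, this implies $|w-w_0|\le4\Delta/q$. Hence $w\le2/q$ and $|\varphi(w)-\varphi(w_0)|\le2q\Delta$. Since $\varphi(w_0)\ge q/2$,
$$\frac q2\sum_{x\in W}|\mu(x)-1/n|\le\Delta+2q\Delta w\le5\Delta.$$

If $\mu$ is $\varepsilon$-far, then $\sum_{x\in W}(1/n-\mu(x))_+$ has mean at least $\varepsilon/(8q)$, and its variance is at most $1/n$ times its mean. For $q\le c\varepsilon n$, it is at least $\varepsilon/(16q)$ with probability $0.99$. In that event $\Delta=\Omega(\varepsilon)$, so $\|p-p_0\|_2^2=\Omega(1/N)$.

Finally, $N^{2/7}\le n/q$, so Proposition 6.2 applies with $B=\Theta(N^{2/7})$. ∎

*Proof of Theorem 1.3.* Partition $[n]$ into $B/2$ blocks of size $O(n/B)$. Give each player its own public random vector $r_j\in\{\pm1\}^n$. A player with sample $x$ uses as its input the pair consisting of the block of $x$ and the sign $r_j(x)$. The vector assigned to this input is $r_j(x)\,r_j$, with the coordinates outside the block set to zero. Over $r_j$ it has mean $e_x$, and its squared norm is $O(n/B)$.

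Lemma 3.2 and Theorem 6.1 give $\sigma^2=\tilde O(nB)$. With $K$ hits, the noisy sum divided by $K$ estimates $\mu$ with mean squared $\ell_2$ error
$$O\Big(\frac n{BK}\Big)+\tilde O\Big(\frac{n^2B}{K^2}\Big).$$
It suffices to make this a small multiple of $\varepsilon^2/n$. Taking a power of two $B=\Theta(\min\{(n/\varepsilon^2)^{1/3},n\})$ proves the theorem. ∎

### 6.3 The Uniformity Testing Lower Bound

*The hard distributions.* We use a continuous version of Paninski's family [19]. Let $d=n/2$ and $\alpha=4\varepsilon\le1/2$. For $z$ uniform in $[-1,1]^d$, define
$$\nu_z(g,s)=\frac{1+\alpha sz_g}n,\qquad(g,s)\in[d]\times\{\pm1\}.$$
With probability $0.99$, $\nu_z$ is $\varepsilon$-far from uniform.

*Proof of Theorem 1.2(2).* We may assume $N\ge1$. Run the players one after another, drawing their samples one at a time. At any point, let $\mathsf S$ consist of $\mathsf R$, the messages already sent, the systems of the players who have not yet measured, and the current player's samples so far.

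Track the relative entropy between the state of $\mathsf S$ under the mixture of the $\nu_z$ and its state under $U_n$. It starts at zero and, by Pinsker's inequality, ends at $\Omega(1)$. Measurements do not increase it. A new sample $X$ has a uniform marginal under the mixture, so appending it increases the relative entropy by exactly the mutual information $I(\mathsf S;X)$. We bound this increase.

Let $\rho_z$ be the state of $\mathsf S$ given $z$, and let $\mathcal F_g(z)$ be its Fisher information along $z_g$. The scores of $\nu_z^{\otimes q}$ along the $d$ coordinates are mean-zero and orthogonal, with squared norms at most $3q\alpha^2/n=48/N$. Apply Lemma 3.3, counting the unmeasured systems as part of $\mathsf R$, and add the information in the current samples. This gives
$$\sum_g\mathcal F_g(z)\le\frac{48}N(\Phi^*+d),\qquad\Phi^*=O(L^4k^{4/3}\log^2n).$$

Define the states $\rho^{g,\pm}=\mathbb E_z[(1\pm z_g)\rho_z]$, and write $\operatorname{Fid}(\rho^{g,+},\rho^{g,-})=1-2u_g$. Let $z'$ be $z$ with its $g$-th coordinate negated. By Fact 2.1,
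$$1-\operatorname{Fid}(\rho_z,\rho_{z'})\le\frac12\Big(\frac12\int_{-1}^1\sqrt{\mathcal F_g}\,dz_g\Big)^2\le\frac12\,\mathbb E_{z_g}\mathcal F_g.$$
Since $\rho^{g,-}=\mathbb E_z[(1+z_g)\rho_{z'}]$, joint concavity gives $u_g\le\frac14\mathbb E_z\mathcal F_g(z)$. Therefore
$$\frac1d\sum_gu_g\le u^*:=\frac{12}N\Big(\frac{\Phi^*}d+1\Big).$$

Given $X=(g,s)$, the state of $\mathsf S$ is $\frac{1+\alpha s}2\rho^{g,+}+\frac{1-\alpha s}2\rho^{g,-}$. In particular, $g$ alone is independent of $\mathsf S$. By Uhlmann's theorem and monotonicity, the information about $s$ can only increase if we replace $\rho^{g,\pm}$ by the pure states $\sqrt{1-u_g}\,|0\rangle\pm\sqrt{u_g}\,|1\rangle$. It then equals
$$e(y)-e\big((1-\alpha^2)y\big),\qquad y=u_g(1-u_g),$$
where $e(y)$ is the entropy of a qubit state with determinant $y$.

We have $e(0)=0$ and $e'(y)=2\operatorname{artanh}(r)/r$ for $r=\sqrt{1-4y}$, so $e$ is concave. The displayed difference is therefore at most $\alpha^2e(y)$, and $e(y)$ is the binary entropy of $u_g$. Averaging over $g$ and using $u^*\ge1/N$,
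$$I(\mathsf S;X)=O(\varepsilon^2u^*\log2N).$$

Summing over the $kq$ samples, and using $q\varepsilon^2=n/N$, we obtain
$$k\,(\Phi^*+n)=\Omega\big(N^2/\log2N\big).\tag{9}$$
So either $L^4k^{7/3}=\tilde\Omega(N^2)$, or $k=\tilde\Omega(N^2/n)=\tilde\Omega(n/(q^2\varepsilon^4))$. ∎

Taking $q=1$, and adding the centralized lower bound [19], completes the proof of Theorem 1.1. The exponent $4/3$ in Lemma 3.3 cannot be lowered, since (9) would then contradict the upper bound in Theorem 1.1.

### 6.4 Shorter Messages and Weaker Entanglement

*Two bits.* Using Lemma 4.2 in Proposition 6.2, with $B=\Theta(\min\{(n/\varepsilon^2)^{2/11},n\})$, gives a single-sample tester with $\tilde O((n/\varepsilon^2)^{10/11}+\sqrt n/\varepsilon^2)$ players. We leave the optimal exponent for two bits open.

*One bit.* By (4), Proposition 5.1 applies to $\Delta_{1,g}$ with $M=M_0M_1$. The lift $K_{1,g}=M_0^{1/2}D_g$, $K_{0,g}=-M_1^{1/2}D_g$ has $V^\dagger\dot V_g=0$ and $\|\dot V\|_{\rm col}\le1/2$. The orthogonality rule and (6) give $\Phi\le k$. By (9), the bound (1) holds for one-bit entangled testers, up to logarithmic factors.

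*Bipartite entanglement.* Suppose that, given the public coins, the shared state is a product of player–referee states. By teleportation this covers quantum messages of constant length. Fisher information is then additive, so $\Phi\le Lk$, and (9) again gives (1) up to logarithmic factors. The polynomial gain therefore requires multipartite entanglement.

## REFERENCES

[1] J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi. 2020. Interactive Inference under Information Constraints. arXiv:2007.10976.

[2] J. Acharya, C. L. Canonne, and H. Tyagi. 2018. Distributed Simulation and Distributed Inference. arXiv:1804.06952.

[3] L. P. Barnes, Y. Han, and A. Özgür. 2019. Lower Bounds for Learning Distributions under Communication Constraints via Fisher Information. arXiv:1902.02890.

[4] A. Belovs, S. Jeffery, and D. Yolcu. 2024. Taming Quantum Time Complexity. *Quantum* 8.

[5] C. H. Bennett, D. P. DiVincenzo, P. W. Shor, J. A. Smolin, B. M. Terhal, and W. K. Wootters. 2001. Remote State Preparation. *Phys. Rev. Lett.* 87.

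[6] S. L. Braunstein and C. M. Caves. 1994. Statistical Distance and the Geometry of Quantum States. *Phys. Rev. Lett.* 72.

[7] H. Buhrman, W. van Dam, P. Høyer, and A. Tapp. 1999. Multiparty Quantum Communication Complexity. *Phys. Rev. A* 60.

[8] A. Chakraborty, M. Banik, and R. de Wolf. 2026. Exponential Advantage of Multipartite Entanglement over Quantum Communication with Applications to Bounded-Storage Cryptography. arXiv:2607.27957.

[9] M. Charikar, K. Chen, and M. Farach-Colton. 2002. Finding Frequent Items in Data Streams. In *ICALP*.

[10] K. Chen, M. Doosti, R. Sweke, and C. Wadhwa. 2026. Distributed Quantum Property Testing with Quantum Carrier Pigeons. arXiv:2609.08864.

[11] R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă. 2012. The Elusive Heisenberg Limit in Quantum-Enhanced Metrology. *Nature Communications* 3.

[12] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. 2019. Communication and Memory Efficient Testing of Discrete Distributions. In *COLT*.

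[13] M. Doosti, R. Sweke, and C. Wadhwa. 2026. Distributed Quantum Property Testing with Communication Constraints. arXiv:2604.05962.

[14] O. Fischer, U. Meir, and R. Oshman. 2018. Distributed Uniformity Testing. In *PODC*.

[15] A. Fujiwara and H. Imai. 2008. A Fibre Bundle over Manifolds of Quantum Channels and Its Application to Quantum Statistics. *J. Phys. A* 41.

[16] J.-H. Jung, S.-H. Nam, and S.-H. Lee. 2026. Quantum Advantage in Privacy-Preserving Hypothesis Testing via Entanglement-Assisted Classical Communication. arXiv:2611.34029.

[17] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy. 2011. Quantum Query Complexity of State Conversion. In *FOCS*.

[18] U. Meir, D. Minzer, and R. Oshman. 2019. Can Distributed Uniformity Testing Be Local? In *PODC*.

[19] L. Paninski. 2008. A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data. *IEEE Trans. Inf. Theory* 54.

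[20] T. Strohmer and R. Vershynin. 2009. A Randomized Kaczmarz Algorithm with Exponential Convergence. *J. Fourier Anal. Appl.* 15.

[21] D. Sutter, M. Berta, and M. Tomamichel. 2017. Multivariate Trace Inequalities. *Commun. Math. Phys.* 352. arXiv:1604.03023.

[22] J. Watrous. 2018. *The Theory of Quantum Information*. Cambridge University Press.

[23] S. Zhou and L. Jiang. 2021. Asymptotic Theory of Quantum Channel Estimation. *PRX Quantum* 2.
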